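\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\bg}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{Multi-Message Private Information Retrieval:\\
A Short Proof of the Banawan--Ulukus Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the private retrieval of $P$ out of $M$ messages that are replicated
on $N\geq 2$ non-colluding databases. Banawan and Ulukus found the sum capacity
for $P\geq \frac{M}{2}$. For $P\leq\frac{M}{2}$, they gave lower and upper bounds
that coincide when $P$ divides $M$. We give a short, self-contained proof of all
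of these statements, with zero error and exact privacy. In each of our two
schemes, a query is a uniformly random group element shifted by an element that
depends on the desired set, so privacy is immediate. For $P\geq\frac{M}{2}$, the
scheme uses messages of $N$ symbols instead of $N^2$. For $P\leq\frac{M}{2}$, a
single square linear system replaces the rounds, the stages and the reuse of
decoded symbols. The price is that its coefficients are chosen generically from
a large field, which does not affect the capacity. The converse is a known
entropy recursion, which we include in a form that covers both cases at once.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) allows a user to read a message from $N$
databases while no single database learns which message is read \cite{Chor}.
When the messages are long, the relevant measure of efficiency is the number of
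desired symbols per downloaded symbol. Sun and Jafar \cite{SJ} found its largest
value for replicated, non-colluding databases. Banawan and Ulukus \cite{BU}
posed the same question for multi-message PIR (MPIR), where the user wants $P$
of the $M$ messages. Their two main theorems determine the sum capacity for
$P\geq\frac{M}{2}$, and bound it from both sides for $P\leq\frac{M}{2}$.

The hardest part of \cite{BU} is the lower bound for $P\leq\frac{M}{2}$. The
scheme there downloads sums of symbols in rounds, each made of several stages.
When a sum involves several desired messages, one of its desired symbols is new,
and the others must have been decoded earlier from other databases. No symbol
may be shown twice to the same database. To verify such a scheme, one has to
follow the order of decoding and the supply of usable symbols.

Several other MPIR schemes have appeared since. Heidarzadeh, Wang and Sprintson
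\cite{LP} optimize over addition-based schemes by linear programming. Issa and
Heidarzadeh \cite{IH} extend this approach to restricted families of demands,
and express the round-by-round bookkeeping as the constraints of an integer
program. Wang, Heidarzadeh and Sprintson \cite{WHS1,WHS2} give the schemes that
are closest to ours. They download at most one linear combination from each
database, subtract a common interference term, and solve a linear system. Their
construction needs $N\equiv 1 \pmod P$. Its privacy is verified through a case
analysis of query probabilities, and for $P\nmid M$ its rate is compared with
that of \cite{BU} numerically in \cite{WHS2}.

In this paper, we prove both theorems of \cite{BU} over their full range of
parameters. Three choices make the proof short. First, we count the empty sum,
which is free to download, among the requested sums. The sums then split into
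groups of exactly $N$, each with one sum that cancels the interference in the
other $N-1$. Second, database $n$ receives a uniformly random labeling of the
sums, rotated by $n$ steps within every group. The rotation aligns the
interference, and a rotated uniform labeling is still uniform. Third, the sums
are formed from generically coded symbols. Decoded symbols are then never
reused, and decodability reduces to sharing the equations equally among the
desired messages.

The ingredients have the following origins. The MDS mixtures of the first scheme
and the multiplicities of the sums in the second are those of \cite{BU}.
Shifting a uniform key at the desired index goes back to \cite{Chor}, and is
used with keys modulo $N$ in \cite{BEP,TSC}. Empty queries appear in
\cite{TSC,WHS1,WHS2}. Coding the messages before adding them is familiar from
PIR with collusion \cite{SJ2}, and choosing coefficients so that a product of
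determinants is nonzero is standard in network coding \cite{KM}. Our converse is
not new: it is the recursion of \cite{SJ}, and it is carried out for sets of
messages in \cite{IH}. The contribution of this paper is the way these
ingredients are combined in the two achievability proofs. No result of the cited
papers is assumed.

\section{Problem Formulation}

We use the model of \cite{BU}. Write $[M]=\{1,\dots,M\}$, and index the databases
by $n\in\Z_N$, the integers modulo $N$. Every database stores the messages
$W_1,\dots,W_M$, which are independent and uniform on $\F_q^L$. Entropies are
in base $q$, and $W_\ck=(W_m)_{m\in\ck}$.

For a desired set $\cp\subseteq[M]$ of size $P\geq1$, the user draws queries
$Q^{[\cp]}=(Q_n^{[\cp]})_{n\in\Z_N}$ independently of the messages. Database $n$
returns $A_n^{[\cp]}=f_n(Q_n^{[\cp]},W_{[M]})$ for a fixed function $f_n$, and
$A^{[\cp]}$ denotes the tuple of answers. A scheme is \emph{private} if, for each
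$n$, the distribution of $Q_n^{[\cp]}$ is the same for all $\cp$. It is
\emph{reliable} if, for all $\cp$,
\begin{align}\label{reliability}
H(W_\cp\mid A^{[\cp]},Q^{[\cp]})=0.
\end{align}
The sum capacity $C_s^P$ is the supremum of the sum rate
\begin{align}
\frac{PL}{\sum_{n} H(A_n^{[\cp]})}
\end{align}
over all $L$ and all private and reliable schemes. If the answers have fixed
lengths that add up to $D$ symbols, the sum rate is at least $PL/D$.

As in \cite{BU}, the field may be taken as large as needed. This is no
restriction. By reading $e$ symbols of $\F_q$ as one symbol of $\F_{q^e}$, we
turn a scheme over $\F_{q^e}$ into a scheme over $\F_q$ with the same rate.
Finally, $\one_\cp\in\Z_N^M$ denotes the indicator vector of $\cp$.

\section{Main Results and Discussions}

We prove the following two theorems, both of which are due to \cite{BU}.

\begin{theorem}\label{thm1}
If $N\geq1$ and $\frac{M}{2}\leq P\leq M$, then
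\begin{align}\label{cap1}
C_s^P=\frac{1}{1+\frac{M-P}{PN}}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Let $N\geq2$ and $P\leq\frac{M}{2}$, and write $M=uP+v$ with integers $u$ and
$0\leq v<P$. With $j=\sqrt{-1}$, let
\begin{align}\label{roots}
r_i=\frac{e^{j2\pi(i-1)/P}}{N^{1/P}-e^{j2\pi(i-1)/P}},\qquad i=1,\dots,P,
\end{align}
and let $\gamma_1,\dots,\gamma_P$ solve the Vandermonde system
$\sum_i\gamma_ir_i^{-P}=(N-1)^{M-P}$ and $\sum_i\gamma_ir_i^{-k}=0$ for
$1\leq k<P$. Then $\underline{R}_s\leq C_s^P\leq\overline{R}_s$, where
\begin{align}
\overline{R}_s&=\left(1+\frac1N+\dots+\frac{1}{N^{u-1}}+\frac{v}{PN^u}\right)^{-1},
\label{upper}\\
\underline{R}_s&=\frac{\sum_{i=1}^P\gamma_ir_i^{M-P}
\left[(1+\frac1{r_i})^M-(1+\frac1{r_i})^{M-P}\right]}
{\sum_{i=1}^P\gamma_ir_i^{M-P}\left[(1+\frac1{r_i})^M-1\right]}.\label{lower}
\end{align}
\end{theorem}

Sections~\ref{sec:ach1} and~\ref{sec:ach2} contain the two achievability proofs,
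and Section~\ref{sec:conv} contains their common converse. The second capacity
result of \cite{BU} follows from Theorem~\ref{thm2} as it does there.

\begin{corollary}\label{cor}
If $N\geq2$ and $P$ divides $M$, then $C_s^P=\frac{1-1/N}{1-N^{-M/P}}$.
\end{corollary}

\begin{proof}
The case $M=P$ is in Theorem~\ref{thm1}. Otherwise, (\ref{upper}) has the stated
value because $v=0$. Also, (\ref{roots}) gives $(1+\frac1{r_i})^P=N$, so the
brackets in (\ref{lower}) equal $N^u-N^{u-1}$ and $N^u-1$ for every $i$. Their
ratio is the stated value as well.
\end{proof}

The figure $0.0082$ reported in \cite{BU} for the largest gap between
(\ref{upper}) and (\ref{lower}) is a numerical observation. It is not part of
the theorems, and we do not address it.

\section{Achievability Proof for the Case $P\geq\frac{M}{2}$}\label{sec:ach1}

\subsection{Motivating Example: $M=3$, $P=2$, $N=2$}

Let the messages be $(a_0,a_1)$, $(b_0,b_1)$ and $(c_0,c_1)$ over $\F_3$, and let
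the first two be desired. The user asks database 0 for one uniformly chosen
symbol of each message, say $a_0,b_0,c_0$. It flips the indices of the desired
messages, and asks database 1 for $a_1+b_1+c_0$ and $b_1+2c_0$. Each database
sees three uniform indices, and five downloads yield four desired symbols.

\subsection{General Achievable Scheme}

Let $L=N$, and write $W_m=(w_m(c))_{c\in\Z_N}$. Take $q\geq M$, and fix a public
$P\times M$ Vandermonde matrix $\bg$ with distinct nodes, so that any $P$ of its
columns are linearly independent. The user draws $\kappa$ uniformly from
$\Z_N^M$ and sends
\begin{align}
Q_n^{[\cp]}=\kappa+n\one_\cp.
\end{align}
The $m$th coordinate of this query selects one symbol of $W_m$. Let
$z_n\in\F_q^M$ be the vector of the symbols selected at database $n$. Database 0
returns $z_0$, and each database $n\neq0$ returns $\bg z_n$.

\subsection{Decodability, Privacy, and the Achievable Rate}

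The vector $z_n-z_0$ is zero outside $\cp$, so it is determined by
$\bg z_n-\bg z_0$. The user therefore learns every $z_n$. These vectors contain
$w_m(\kappa_m+n)$ for all $m\in\cp$ and $n\in\Z_N$, which is all of $W_\cp$. Each
query is uniform on $\Z_N^M$, so the scheme is private. It retrieves $PN$ symbols
with $M+(N-1)P$ downloads, and this ratio equals (\ref{cap1}).

\section{Achievability Proof for the Case $P\leq\frac{M}{2}$}\label{sec:ach2}

We prove the following statement, in which $\alpha_k$ is the number of sums that
a database is asked to form from each set of $k$ messages. In
Section~\ref{sec:rate}, we obtain (\ref{lower}) from it by a substitution.

\begin{lemma}\label{lem:ach}
Let $N\geq2$, and let $\alpha_0,\dots,\alpha_M$ be nonnegative rationals, not all
zero, such that
\begin{align}\label{balance}
\sum_{\ell=0}^P\binom{P}{\ell}\alpha_{k+\ell}=N\alpha_k,\qquad 0\leq k\leq M-P.
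\end{align}
Then, with $T=\sum_{k=0}^M\binom{M}{k}\alpha_k$,
\begin{align}\label{genrate}
C_s^P\geq\frac{(N-1)T}{N(T-\alpha_0)}.
\end{align}
\end{lemma}

Here $T>\alpha_0$, since by (\ref{balance}) the term $\alpha_0$ cannot be the only
nonzero one.

\subsection{Motivating Example: $M=4$, $P=2$, $N=2$}

Take $(\alpha_0,\dots,\alpha_4)=(5,2,1,0,1)$. Each database is asked for $T=20$
sums, of which five are empty. Name a sum by the messages that it involves. For
$\cp=\{1,2\}$, the sums form ten pairs, shown here as columns:
\[
\begin{array}{l|cccccccccc}
\text{no desired message}&\emptyset&\emptyset&\emptyset&\emptyset&\emptyset&3&3&4&4&34\\
\hline
\text{some desired message}&1&1&2&2&12&13&23&14&24&1234
\end{array}
\]
The two sums in a column involve the same undesired messages. The user gives the
sums distinct random labels at database 0, and swaps the two labels in every
column at database 1. A label tells the database which coded symbols to add.
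Hence the top sum at either database cancels the interference in the bottom sum
at the other. This leaves $8$ equations in $W_1$, $8$ in $W_2$, and $4$ in both.
With generic coefficients, they determine two messages of $10$ symbols each.
The rate is $\frac{20}{30}$, as in Corollary~\ref{cor}.

\subsection{General Achievable Scheme}

Scaling the $\alpha_k$ changes neither (\ref{balance}) nor (\ref{genrate}), so we
assume that they are integer multiples of $P!$. Let $L=(N-1)T/P$.

\begin{enumerate}
\item \textit{Public data:} Fix a list $S_1,\dots,S_T$ in which each
$S\subseteq[M]$, including the empty set, occurs $\alpha_{|S|}$ times. Define the
coded symbols
\begin{align}
x_m(s,c)=\langle g_{m,s,c},W_m\rangle,\qquad m\in[M],\ s\in[T],\ c\in\Z_N.
\end{align}
The vectors $g_{m,s,c}\in\F_q^L$ are chosen in Section~\ref{sec:dec}, once for all
desired sets.

\item \textit{Answers:} A query is a pair $(\tau,\kappa)$, where $\tau$ is a
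permutation of $[T]$ and $\kappa\in\Z_N^M$. Its answer consists of the sums
\begin{align}
\sum_{m\in S_t}x_m(\tau(t),\kappa_m),\qquad t\in[T].
\end{align}
The empty sums are zero and are not sent, so an answer has $T-\alpha_0$ symbols.

\item \textit{Grouping:} Given $\cp$, call $t$ a \emph{side position} if
$S_t\cap\cp=\emptyset$, and a \emph{desired position} otherwise. Consider a set
$B\subseteq[M]\setminus\cp$ of size $k$. The number of positions with
$S_t\setminus\cp=B$ is $\sum_\ell\binom{P}{\ell}\alpha_{k+\ell}=N\alpha_k$, and
exactly $\alpha_k$ of them are side positions. Split them into groups of size
$N$ with one side position each. After doing so for every $B$, fix a permutation
$\sigma=\sigma_\cp$ of $[T]$ whose cycles are these groups.

\item \textit{Queries:} The user draws the pair $(\tau,\kappa)$ uniformly and sends
\begin{align}\label{query}
Q_n^{[\cp]}=(\tau\sigma^n,\ \kappa+n\one_\cp),\qquad n\in\Z_N.
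\end{align}
\end{enumerate}

\subsection{Decodability and Privacy}\label{sec:dec}

For fixed $n$ and $\cp$, the query (\ref{query}) is a bijective function of
$(\tau,\kappa)$. It is therefore uniform, and the scheme is private.

We turn to decoding. The sum in position $t$ at database $n$ is
\begin{align}\label{answer}
Y_{n,t}=\sum_{m\in S_t\cap\cp}x_m(\tau\sigma^n(t),\kappa_m+n)
+\sum_{m\in S_t\setminus\cp}x_m(\tau\sigma^n(t),\kappa_m).
\end{align}
Let $t$ be a desired position, and let $t'$ be the side position of its group, so
that $S_{t'}=S_t\setminus\cp$. Since the group is a cycle of $\sigma$, there is an
$n'\in\Z_N$ with $\sigma^{n'}(t')=\sigma^n(t)$. The second sum in (\ref{answer})
is then $Y_{n',t'}$, and the user obtains
\begin{align}\label{system}
Y_{n,t}-Y_{n',t'}=\sum_{m\in S_t\cap\cp}
\langle g_{m,\tau\sigma^n(t),\kappa_m+n},W_m\rangle.
\end{align}
There are $N$ databases and $(N-1)T/N$ desired positions. Thus (\ref{system}) is
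a system of $PL$ linear equations in the $PL$ symbols of $W_\cp$. Regard its
determinant $\Delta_{\cp,\tau,\kappa}$ as a polynomial in the entries of the
vectors $g_{m,s,c}$. No vector occurs in two equations, because $\kappa_m+n$
determines $n$, and $\tau\sigma^n(t)$ then determines $t$. In particular,
$\Delta_{\cp,\tau,\kappa}$ has degree at most one in each variable.

This polynomial is nonzero. Indeed, for every $S$ that meets $\cp$, share the
$N\alpha_{|S|}$ equations with $S_t=S$ equally among the members of $S\cap\cp$.
This is possible because $P!$ divides $\alpha_{|S|}$. Message $m\in\cp$ receives
$\sum_{S\ni m}N\alpha_{|S|}/|S\cap\cp|$ equations. By symmetry, this number is the
same for all $m\in\cp$, so it equals $L$. In the $L$ equations received by $m$,
set the vectors that multiply $W_m$ to the $L$ unit vectors. Set all the
remaining vectors to zero. The matrix of (\ref{system}) becomes a permutation
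matrix, whose determinant is $\pm1$.

There are $K=\binom{M}{P}\,T!\,N^M$ triples $(\cp,\tau,\kappa)$. The product of
their determinants is a nonzero polynomial of degree at most $K$ in each
variable. For $q>K$, such a polynomial is nonzero at some point with coordinates
in $\F_q$, and we take this point as the public vectors $g_{m,s,c}$. Then
(\ref{system}) determines $W_\cp$ for every $\cp$ and every $(\tau,\kappa)$.

\subsection{Calculation of the Achievable Rate}\label{sec:rate}

The scheme retrieves $PL=(N-1)T$ symbols and downloads $N(T-\alpha_0)$ symbols.
This proves Lemma~\ref{lem:ach}.

To deduce the lower bound of Theorem~\ref{thm2}, put $\rho_i=1+\frac1{r_i}$, so that
$\rho_i^P=N$ by (\ref{roots}), and let
\begin{align}
\alpha_k=\sum_{i=1}^P\gamma_ir_i^{M-P-k},\qquad 0\leq k\leq M.
\end{align}
By the binomial theorem,
\begin{align}
\sum_{\ell=0}^P\binom{P}{\ell}\alpha_{k+\ell}
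=\sum_{i=1}^P\gamma_ir_i^{M-P-k}\rho_i^P=N\alpha_k,
\qquad
T=\sum_{i=1}^P\gamma_ir_i^{M-P}\rho_i^M.
\end{align}
Hence (\ref{balance}) holds. The equations for the $\gamma_i$ say that
$\alpha_M=(N-1)^{M-P}$ and that $\alpha_k=0$ for $M-P<k<M$. Since (\ref{balance})
reads $(N-1)\alpha_k=\sum_{\ell\geq1}\binom{P}{\ell}\alpha_{k+\ell}$, downward
induction shows that every $\alpha_k$ is a nonnegative rational, so
Lemma~\ref{lem:ach} applies. Finally, $\rho_i^{M-P}=\rho_i^M/N$. The numerator of
(\ref{lower}) is therefore $T-T/N$, and its denominator is $T-\alpha_0$. Thus
(\ref{genrate}) is exactly $C_s^P\geq\underline{R}_s$.

\section{Converse Proof}\label{sec:conv}

Fix any private and reliable scheme. For $\ck\subseteq[M]$, define
\begin{align}
h(\ck)=\sum_nH(A_n^{[\cp]}\mid Q_n^{[\cp]},W_\ck)
=\sum_nH(A_n^{[\cp]}\mid Q^{[\cp]},W_\ck).
\end{align}
The two sums agree because the queries are independent of the messages, and
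$A_n^{[\cp]}$ depends on the queries only through $Q_n^{[\cp]}$. By privacy, the
distribution of $(Q_n^{[\cp]},W_{[M]},A_n^{[\cp]})$ is the same for all $\cp$.
Hence $h(\ck)$ does not depend on $\cp$.

\begin{lemma}\label{lem:conv}
For all $\ck,\cp\subseteq[M]$ with $|\cp|=P$,
\begin{align}
h(\ck)\geq|\cp\setminus\ck|\,L+\frac1N\,h(\ck\cup\cp).
\end{align}
\end{lemma}

\begin{proof}
We have
\begin{align}
h(\ck)&\geq H(A^{[\cp]}\mid Q^{[\cp]},W_\ck)\label{c1}\\
&=H(W_\cp,A^{[\cp]}\mid Q^{[\cp]},W_\ck)\label{c2}\\
&=|\cp\setminus\ck|\,L+H(A^{[\cp]}\mid Q^{[\cp]},W_{\ck\cup\cp})\label{c3}\\
&\geq|\cp\setminus\ck|\,L+\frac1N\,h(\ck\cup\cp).\label{c4}
\end{align}
Here (\ref{c1}) is subadditivity, and (\ref{c2}) uses (\ref{reliability}). Step
(\ref{c3}) is the chain rule together with the independence of the messages and
the queries. Step (\ref{c4}) holds because a joint entropy is at least the entropy
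of each of its $N$ components.
\end{proof}

Write $M=uP+v$ with $0\leq v<P$. Starting from $\ck=\emptyset$, apply
Lemma~\ref{lem:conv} to $u$ disjoint desired sets in turn, and then to a desired
set that contains the remaining $v$ indices. Since $h\geq0$, this gives
\begin{align}
\sum_nH(A_n^{[\cp]})\geq h(\emptyset)\geq
PL\left(1+\frac1N+\dots+\frac1{N^{u-1}}\right)+\frac{vL}{N^u},
\end{align}
which is the upper bound of Theorem~\ref{thm2}. If $P\geq\frac{M}{2}$, then $(u,v)$
is $(1,M-P)$ or $(2,0)$. In both cases the right side equals $PL+(M-P)L/N$, which
is the converse of Theorem~\ref{thm1}. Both theorems are now proved.

\section{Conclusions}

We gave a short proof of the MPIR capacity results and bounds of \cite{BU}. Each
of the two schemes shifts one uniformly random key from database to database.
For $P\leq\frac{M}{2}$, the recursion of \cite{BU} says that the requested sums,
with the empty ones included, split into groups of size $N$, and generic coding
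makes a decoding schedule unnecessary. The resulting scheme is meant as a proof
of achievability: it needs a large field, or equivalently long messages, whereas
the corresponding scheme of \cite{BU} uses only additions. We have not
determined the capacity when $P<\frac{M}{2}$ and $P$ does not divide $M$.

\end{document}
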